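\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\ch}{\mathrm{ch}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Multiplicative and two-sided spectral norm bounds\\ for products of random Fourier-Walsh matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $M=A_1^\top(A_2A_2^\top)\cdots(A_mA_m^\top)A_{m+1}$, where the $A_j$ are weighted Fourier-Walsh matrices built from one uniform sample of the hypercube. Zhu, Davis, Drusvyatskiy, and Fazel bounded $\|\E M\|_{\op}$ in terms of a single low-degree factor. For normalized weights and arbitrary degrees, we prove a bound in which the gains from several small factors with disjoint families multiply, at a rate that is optimal in the worst case. For bounded degrees and arbitrary nonnegative weights, we also determine $\E\|M\|_{\op}$ up to constants depending only on $m$ and the degree.
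\end{abstract}

\section{Introduction}

Kernel matrices on the hypercube often factor through matrices of parities. Expanding a function of such a kernel produces long products of these matrices, all evaluated on the same data. To fix the model, let $x^{(1)},\ldots,x^{(n)}$ be independent uniform points of $\{-1,1\}^d$. The \emph{Fourier-Walsh matrix} $X_{\cS}$ of a family $\cS\subseteq 2^{[d]}$ has entries $\prod_{a\in S}x^{(i)}_a$, indexed by $i\in[n]$ and $S\in\cS$. For disjoint families $\cS$ and $\cS'$, orthogonality gives
$$\E\Bigl[n^{-2}X_{\cS}^\top X_{\cS'}X_{\cS'}^\top X_{\cS}\Bigr]=\frac{|\cS'|}{n}\,I .$$
Thus a small family in the middle of the product makes its mean small.

For longer products, take $m\ge1$, nonempty families $\cS_1,\ldots,\cS_{m+1}$, and weights $w^{(j)}\in\R_+^{\cS_j}$. Put
\begin{equation}\label{eq:M}
M=A_1^\top\bigl(A_2A_2^\top\bigr)\cdots\bigl(A_mA_m^\top\bigr)A_{m+1},\qquad A_j=X_{\cS_j}\Diag(w^{(j)}),
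\end{equation}
and write
$$\tau_j=\|w^{(j)}\|_2^2=\tfrac1n\tr (A_jA_j^\top),\qquad \omega=n\|w^{(1)}\|_\infty\|w^{(m+1)}\|_\infty .$$
When all weights equal $n^{-1/2}$, we have $\tau_j=|\cS_j|/n$ and $\omega=1$.

Zhu, Davis, Drusvyatskiy, and Fazel \cite[Theorem 1]{ZDDF} assume that the sets in $\cS_i$ have size at most a constant $p_i$, that any two families are equal or disjoint, and that $w^{(i)}=O(n^{-1/2}\wedge d^{-p_i/2})$. They prove
\begin{equation}\label{eq:old}
\|\E M\|_{\op}=O(\omega\, d^{p_j}/n)\qquad\text{whenever }\cS_j\notin\{\cS_1,\cS_{m+1}\}.
\end{equation}
This estimate uses one small factor, however many are present, and it concerns only the mean of $M$. We improve it in both respects. Two definitions are needed for the statement.

\paragraph{Switching thresholds.} For $t\in[0,1]$, let $J_t=\{2\le j\le m:\tau_j\le t\}$. Choose $S\in\cS_1\cap\cS_{m+1}$ and $S_j\in\cS_j$ for $j\in J_t$, and form the sequence $S,(S_j)_{j\in J_t},S$ in increasing order of $j$. Let $\ell(t)$ be the least possible number of unequal adjacent pairs in this sequence, with $\ell(t)=\infty$ if $\cS_1\cap\cS_{m+1}=\emptyset$. Define
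$$\theta_k=\min\{t\in[0,1]:\ell(t)\ge k\},$$
with $\theta_k=1$ if there is no such $t$.

\paragraph{Collapses.} A \emph{list} of length $k$ is a sequence $u=(u_0,\ldots,u_k)$ of nonnegative vectors, indexed alternately by features $S\subseteq[d]$ and by samples $i\in[n]$. It may start with either kind. Products of vectors are entrywise. For $0<r<k$, the \emph{collapse} $u^{[r]}$ replaces the three entries $u_{r-1},u_r,u_{r+1}$ by the single entry $\|u_r\|_1\,u_{r-1}u_{r+1}$. A \emph{descendant} of $u$ is the result of zero or more collapses. Define
$$H(u)=\max_{0\le i\le k}\ \|u_i\|_\infty\prod_{r\ne i}\|u_r\|_2,\qquad \Psi(u)=\max\{H(v): v\text{ is a descendant of }u\}.$$
Extending the weights by zero, we associate with $M$ the list
$$u_M=\bigl(w^{(1)},\,\one_n,\,(w^{(2)})^2,\,\one_n,\,\ldots,\,(w^{(m)})^2,\,\one_n,\,w^{(m+1)}\bigr).$$

\begin{theorem}[Main result]\label{thm:main}
Let $M$ be as in \eqref{eq:M}. The families may overlap arbitrarily.
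\begin{enumerate}
\item[(a)] {\bf (small weights)} Suppose that $\|w^{(j)}\|_\infty\le n^{-1/2}$ and $\tau_j\le1$ for $2\le j\le m$. Then
\begin{equation}\label{eq:mean}
\|\E M\|_{\op}\le B_m\,\omega\,\theta_1\theta_3\theta_5\cdots,
\end{equation}
where $B_m$ is the number of partitions of $[m]$.
\item[(b)] {\bf (degree bound)} Suppose that every set in every family has size at most $p$. Then for arbitrary nonnegative weights and every $s\ge1$,
\begin{equation}\label{eq:norm}
c\,\Psi(u_M)\le\E\|M\|_{\op}\le\bigl(\E\|M\|_{\op}^s\bigr)^{1/s}\le C\,\Psi(u_M),
\end{equation}
where $c>0$ depends only on $(m,p)$ and $C$ depends only on $(m,p,s)$.
\end{enumerate}
\end{theorem}

The hypothesis of part (a) is only a normalization, since $M$ is homogeneous in each weight vector. Neither part requires a relation between $n$ and $d$, and neither has a logarithmic factor. The bounds become explicit when some of the families are disjoint.

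\begin{corollary}[Disjoint families]\label{cor:main}
Assume the small weights condition. Let $J\subseteq[m+1]$ index $\nu\ge1$ pairwise disjoint families. Order the numbers $(\tau_j)_{j\in J}$ as $\tau_{(1)}\le\cdots\le\tau_{(\nu)}$, and let $\tau_J$ be their product.
\begin{enumerate}
\item[(i)] If these families are disjoint from $\cS_1\cup\cS_{m+1}$, then
\begin{equation}\label{eq:disjoint}
\|\E M\|_{\op}\le B_m\,\omega\,\tau_{(1)}\prod_{1\le k\le\nu/2}\tau_{(2k)} .
\end{equation}
\item[(ii)] Under the hypothesis of (i) and the degree bound, any fixed unit vectors $b_1,b_2$ and any $s\ge1$ satisfy
$$\bigl(\E|b_1^\top Mb_2|^s\bigr)^{1/s}\le C_{m,p,s}\,\omega\,\bigl(\tau_J+\sqrt{\tau_J/n}\bigr).$$
In particular, the right side bounds $\|\E M\|_{\op}$.
\item[(iii)] If the degree bound holds and the small weights condition also holds for $j=1,m+1$, then
$$\E\|M\|_{\op}\le C_{m,p}\sqrt{\tau_{(2)}\tau_{(3)}\cdots\tau_{(\nu)}} .$$
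\end{enumerate}
\end{corollary}

Under the hypotheses of \cite{ZDDF}, the small weights condition holds after rescaling by constants, and $\tau_j=O(d^{p_j}/n)$. Hence \eqref{eq:old} follows from the case $\nu=1$ of \eqref{eq:disjoint}. Two distinct families, both different from the end families, already give $O(\omega\, d^{p_j+p_{j'}}/n^2)$. With $\nu$ such families satisfying $d^{p_j}/n\le\varepsilon$, the rate improves from $\varepsilon$ to $\varepsilon^{1+\lfloor\nu/2\rfloor}$. Moreover, by (iii), two distinct families with $d^{p_j}=o(n)$ force the random matrix $M$ itself to tend to zero in operator norm.

All three estimates are sharp. For every $\nu<n$ and all family sizes that are powers of two not exceeding $n$, Appendix~\ref{app:sharp} constructs families attaining \eqref{eq:disjoint} up to a constant depending on $\nu$. This is a worst-case statement, with degrees allowed to grow; we do not claim that \eqref{eq:mean} is tight for each choice of families. The appendix also shows that $B_m$ in \eqref{eq:mean} is optimal within a factor of two, and that \eqref{eq:norm} fails without the degree bound. The sharpness of (ii) and (iii) is shown at the end of Section~\ref{sec:relax}.

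\subsection{Related literature}

The closest work is \cite{ZDDF}, whose estimate is applied to reweighted kernel machines in \cite{ZDDF2}. The idea of collapsing a path at a repeated sample or feature is taken from \cite{ZDDF}. Since all factors of $M$ share one sample, inequalities for products of independent matrices \cite{HNTW} do not apply.

Short products have been studied extensively. Dimension-free bounds are available for sample covariances of Gaussian vectors \cite{KL} and of hypercontractive vectors \cite{AZ}, and for sub-Gaussian cross-covariances \cite{CS}. Upper and lower bounds for a single kernel matrix appear in \cite{KRM}. Kogan, Nandy, and Huang \cite{KNH} find the extreme eigenvalues for a full, unweighted level of Fourier-Walsh features. They use nonbacktracking paths, a device that goes back to Bai and Yin \cite{BY} and that we use as well. Our bound for such paths is analogous to Haagerup's inequality on the free group \cite{Haa}.

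Polynomial random matrices can also be treated through graph matrices \cite{AMP} and matrix chaos inequalities \cite{BLNH}, in general up to logarithms. Xu, Fu, Qiao, and Tao \cite{XFQT} determine the exact logarithmic order for each fixed graph shape, and allow local weights whose entries are comparable in size. Part (b) concerns a more special class of matrices, but is uniform over all families of bounded degree and all nonnegative weights. Its proof combines the moment method with a walk encoding in the manner of F\"uredi and Koml\'os \cite{FK} and the generalized H\"older inequality \cite{Fin,Fri}.

\smallskip
After fixing notation in Section~\ref{sec:notation}, we develop the combinatorial estimates in Section~\ref{sec:prelim} and prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. Section~\ref{sec:relax} allows weights on the samples and derives Corollary~\ref{cor:main}.

\section{Notation}\label{sec:notation}

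We write $S+S'$ for symmetric difference, $e_a$ for a standard basis vector, $\one_V$ for the indicator of a set $V$, and $\Pi_L$ for the set of partitions of $[L]$. For a random matrix or vector $Y$, put $\|Y\|_{L^s}=(\E\|Y\|_{\op}^s)^{1/s}$. Let $X(i,S)=X(S,i)=\prod_{a\in S}x_a^{(i)}$. The expectation of any product of these signs is zero or one. We refer to this fact as \emph{positivity}.

A \emph{path} for a list $u$ is a sequence $\gamma=(\gamma_0,\ldots,\gamma_k)$ with $\gamma_r$ in the index set of $u_r$. It \emph{backtracks} at an interior position $r$ if $\gamma_{r-1}=\gamma_{r+1}$. Define
\begin{equation}\label{eq:P}
P(u)=\sum_{\gamma}\ \prod_{r=0}^k u_r(\gamma_r)\prod_{r=1}^kX(\gamma_{r-1},\gamma_r)\ e_{\gamma_0}e_{\gamma_k}^\top ,
\end{equation}
and let $N(u)$ be the same sum over the paths that never backtrack. Up to zero rows and columns, $M=P(u_M)$. Since signs square to one, the paths that backtrack at $r$ contribute exactly $P(u^{[r]})$ to \eqref{eq:P}. A list has \emph{degree at most $p$} if its feature vectors are supported on sets of size at most $p$.

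\section{Preliminary results}\label{sec:prelim}

The goal of this section is Proposition~\ref{prop:nb}, a bound on the norm of $N(u)$. Part (a) of Theorem~\ref{thm:main} needs only Lemma~\ref{lem:rank} and the discussion preceding it.

Consider a closed path $S_1,i_1,S_2,i_2,\ldots,S_L,i_L,S_{L+1}=S_1$, and let $\pi\in\Pi_L$ record which sample indices coincide. By independence, the product of the signs along the path has mean one if
\begin{equation}\label{eq:bal}
\sum_{r\in T}(S_r+S_{r+1})=\emptyset\qquad\text{for all }T\in\pi,
\end{equation}
and mean zero otherwise. We call a tuple $(S_r)$ satisfying \eqref{eq:bal} \emph{balanced}. With indices modulo $L$, define
$$Z=Z_\pi=\Bigl\{z\in\F_2^L:\ \sum_{r\in T}(z_r+z_{r+1})=0\text{ for all }T\in\pi\Bigr\}.$$
A tuple is balanced exactly when each of its \emph{rows} $(\one_{S_r}(a))_r$, $a\in[d]$, lies in $Z$. In particular, every linear relation among the coordinates of $Z$ also holds for balanced tuples.

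Form the connected multigraph on the blocks of $\pi$ whose $r$-th edge goes from the block containing $r-1$ to the block containing $r$. Then $Z$ is its cycle space, so
\begin{equation}\label{eq:dim}
\dim Z=L-|\pi|+1,\qquad \one_{[L]}\in Z .
\end{equation}
Put $r$ and $r'$ in the same \emph{class} if $z_r=z_{r'}$ for all $z\in Z$. Balanced tuples are constant on classes. For nonempty $J\subseteq[L]$, let $Z|_J$ be the coordinate projection of $Z$, and let $\ch(J)$ count the elements of $J$ whose cyclic successor in $J$ lies in a different class.

\begin{lemma}[Rank and changes of class]\label{lem:rank}
Every nonempty $J\subseteq[L]$ satisfies $\dim Z|_J\ge1+\ch(J)/2$.
\end{lemma}
\begin{proof}
Contract the edges outside $J$. The resulting connected multigraph has cycle space $Z|_J$, and the edges of $J$ in cyclic order form an Euler tour of it. Let $k_v\ge1$ count the passages of this tour through a vertex $v$. Then $\sum_vk_v=|J|$, and hence $\dim Z|_J=1+\sum_v(k_v-1)$. If $k_v=1$, the parity equation at $v$ says that the entering and leaving edges lie in the same class. Therefore
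$$\ch(J)\le\sum_{v:\,k_v\ge2}k_v\le2\sum_v(k_v-1),$$
which proves the lemma.
\end{proof}

We next sort the classes. The support of each $z\in Z$ is a union of classes. A class $V$ has \emph{type} $t_V=1$ if $\one_V\in Z$. Otherwise it has type $2$ if $\one_V+\one_{V'}\in Z$ for some other class $V'$, and type $3$ if there is no such class. If $\supp z$ consists of $j$ classes, each of them has type at most $j$. Consequently,
\begin{equation}\label{eq:cover}
\sum_{V\subseteq\supp z}1/t_V\ge1\qquad\text{for all }z\in Z\setminus\{0\}.
\end{equation}
The equivalence relation $\one_V+\one_{V'}\in Z$ divides the classes of type $2$ into \emph{bundles}, each containing at least two classes. A bundle of exactly two classes is a \emph{pair}. A class is \emph{exceptional} if it has type $3$ or lies in a larger bundle. Let $Z_0\subseteq Z$ be spanned by the vectors $\one_V$ for $V$ of type $1$ and the vectors $\one_V+\one_{V'}$ for pairs $\{V,V'\}$. Set
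$$h=\dim Z-\dim Z_0,\qquad g=g(\pi)=\dim Z-\sum_V1/t_V .$$
We call $g$ the \emph{defect} of $\pi$.

\begin{lemma}[Defect]\label{lem:defect}
We have $g\ge0$ and $h\le12g$, and at most $24g$ classes are exceptional.
\end{lemma}
\begin{proof}
Let $a_t$ count the classes of type $t$, and let $a'$ count the classes in bundles of size at least three. Let $J$ be the union of the classes of types $2$ and $3$. If $J$ is empty, then $Z=Z_0$ and $g=0$, so all claims hold.

Otherwise, \eqref{eq:dim} gives $\one_J\in Z$. Thus $J$ contains at least two classes, and so $\ch(J)\ge a_2+a_3$. The kernel of the projection $Z\to Z|_J$ has dimension $a_1$. By Lemma~\ref{lem:rank},
$$\dim Z\ge a_1+1+(a_2+a_3)/2,\qquad\text{so that}\qquad g\ge1+a_3/6 .$$
A bundle of size $b$ supports $b-1$ independent vectors of $Z$. Since $b-1\ge b/2+b/6$ for $b\ge3$, we also have $\dim Z\ge a_1+a_2/2+a'/6$. It follows that $a'\le6g+2a_3\le18g$. Hence $a'+a_3\le24g$ and $h=g+a'/2+a_3/3\le12g$.
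\end{proof}

A F\"uredi--Koml\'os encoding \cite{FK} now shows that few partitions have small defect.

\begin{lemma}[Counting partitions]\label{lem:count}
At most $4^L(2L+1)^{96g}$ partitions in $\Pi_L$ have defect $g$.
\end{lemma}
\begin{proof}
Given $\pi$, let $\sigma$ be the partition of $[L]$ into the classes of type $1$, the unions $V\cup V'$ over pairs $\{V,V'\}$, and the remainder if it is nonempty. The indicator of each part lies in $Z$, and $|\sigma|\ge\dim Z_0$. Write $\sigma(r)$ and $\pi(r)$ for the parts containing $r$, and consider the walk
$$\sigma(1),\pi(1),\sigma(2),\pi(2),\ldots,\sigma(L),\pi(L),\sigma(1)$$
in the complete bipartite graph on $\sigma\sqcup\pi$. It has $2L$ steps and visits at least $L+1-h$ vertices. It crosses the edge $\{G,T\}$ exactly $\sum_{r\in T}(\one_G(r)+\one_G(r+1))$ times, which is even. Label the vertices in order of first appearance. The labeled walk determines $\pi$.

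A step to a new vertex \emph{opens} its edge, and the next crossing of that edge \emph{closes} it. Every opened edge is eventually closed, so at most $2h$ steps are of neither kind. Call those steps \emph{extra}. Call a closing step \emph{ambiguous} if it starts at a vertex with at least two open edges. To count these, let $o(v)$ be the current number of open edges at $v$, and put
$$\Phi=\sum_v\bigl(o(v)+\one\{\text{the walk is at }v\}-2\bigr)_+ .$$
Initially $\Phi=0$. Opening steps leave $\Phi$ unchanged, and an extra step increases it by at most one. Closing steps do not increase it, and an ambiguous step decreases it by at least one. Hence at most $2h$ steps are ambiguous.

The labeled walk can be recovered from the set of opening times together with the times and destinations of the extra and ambiguous steps. Indeed, each remaining step follows the only open edge at the current vertex. There are at most $4^L$ sets of opening times. There are at most $4h\le48g$ records, each with at most $(2L+1)^2$ possible values, including a blank. This gives the bound.
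\end{proof}

We turn to weighted sums over balanced tuples. The degree bound enters only through the next lemma.

\begin{lemma}[H\"older inequality for small sets]\label{lem:holder}
Let $K$ be a set of size $\kappa$, let $Y\subseteq\F_2^K$, and let the exponents $t_V\ge1$ satisfy $\sum_{V:\,y_V=1}1/t_V\ge1$ for all nonzero $y\in Y$. If the vectors $\mu_V\ge0$ are supported on sets of size at most $p$, then
$$\sum_{(S_V)\text{ with all rows in }Y}\ \prod_{V\in K}\mu_V(S_V)\le(p\kappa+1)^{p\kappa}\prod_{V\in K}\|\mu_V\|_{t_V}.$$
\end{lemma}
\begin{proof}
For a tuple of nonzero weight, list $\bigcup_VS_V$ as $a_1<\cdots<a_b$, where $b\le p\kappa$, and put $I_V=\{j:a_j\in S_V\}$. There are at most $(p\kappa+1)^{p\kappa}$ patterns $(I_V)_V$. Fix one that occurs. The hypothesis on $Y$ gives $\sum_{V:\,j\in I_V}1/t_V\ge1$ for each $j\in[b]$.

Let $f_V((a_j)_{j\in I_V})$ equal $\mu_V(\{a_j:j\in I_V\})$ when its arguments are strictly increasing, and zero otherwise. The pattern contributes at most
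$$\sum_{a\in[d]^b}\prod_Vf_V\bigl((a_j)_{j\in I_V}\bigr)\le\prod_V\|f_V\|_{t_V}\le\prod_V\|\mu_V\|_{t_V}.$$
The first inequality is the generalized H\"older inequality \cite{Fin,Fri}. It follows by summing over one variable at a time, since H\"older's inequality for counting measure holds whenever the reciprocal exponents sum to at least one.
\end{proof}

Applying the lemma to all classes would cost a constant of size $L^{O(pL)}$, which is too large for high moments. It is enough to apply it to $O(g)$ classes.

\begin{proposition}[Weighted sums of balanced tuples]\label{prop:sum}
Fix $\pi\in\Pi_L$ with defect $g$. Let $\lambda_1,\ldots,\lambda_L\ge0$ be supported on sets of size at most $p$, and put $\mu_V=\prod_{r\in V}\lambda_r$ for each class $V$. Then
$$\sum_{(S_r)\text{ balanced}}\ \prod_{r=1}^L\lambda_r(S_r)\le(pL+1)^{72pg}\prod_V\|\mu_V\|_{t_V}.$$
\end{proposition}
\begin{proof}
Index the coordinates of $Z$ and of balanced tuples by classes. For a pair $Q=\{V,V'\}$, consider the functional $\delta_Q(z)=z_V+z_{V'}$ on $Z$. These functionals vanish on $Z_0$, so their span has dimension at most $h$. Choose a set $\cQ_1$ of pairs whose functionals form a basis of this span. Among the remaining pairs, choose a set $\cQ_2$ whose functionals form a basis of the span of the remaining functionals. Call all other pairs \emph{discarded}. Let $K$ consist of the exceptional classes and the classes in the pairs of $\cQ_1\cup\cQ_2$. Lemma~\ref{lem:defect} gives $|K|\le24g+4h\le72g$.

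Fix the sets $(S_V)_{V\in K}$. By the choice of $\cQ_1$, they determine $S_V+S_{V'}$ for each discarded pair. By Cauchy--Schwarz, the sum over such a pair is at most $\|\mu_V\|_2\|\mu_{V'}\|_2$. The sum over a class of type $1$ is at most $\|\mu_V\|_1$.

It remains to sum over $(S_V)_{V\in K}$, whose rows lie in $Y=Z|_K$. We check the hypothesis of Lemma~\ref{lem:holder}. Let $z\in Z$ satisfy $z|_K\ne0$. If $\delta_Q(z)=1$ for some discarded pair, then the same holds for some pair in $\cQ_1$ and for some pair in $\cQ_2$. The support of $z|_K$ then contains two classes of type $2$, which suffices. Otherwise we can subtract from $z$ an element of $Z_0$ supported outside $K$ to obtain a vector supported on $K$, and \eqref{eq:cover} applies. Lemma~\ref{lem:holder} now gives the result, because $|K|\le L$.
\end{proof}

\begin{proposition}[Nonbacktracking products]\label{prop:nb}
For every list $u$ of length $k$ and degree at most $p$, and every $s\ge1$,
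$$\|N(u)\|_{L^s}\le C_{k,p,s}\,H(u).$$
\end{proposition}
\begin{proof}
The claim is trivial if $k=0$ or some $u_r$ vanishes. Otherwise normalize so that $\|u_r\|_2=1$ for all $r$. Then $\varepsilon:=H(u)=\max_r\|u_r\|_\infty\le1$. If $f$ is a product of $j$ of the vectors $u_r$, with repetitions allowed, then H\"older's inequality and the bound $\|u_r\|_{jt}\le\varepsilon^{1-2/(jt)}$ give
\begin{equation}\label{eq:mass}
\|f\|_t\le\varepsilon^{\,j-2/t}\qquad\text{whenever }jt\ge2 .
\end{equation}

Fix an integer $q\ge1$ and put $L=kq$. Expand $\tr\bigl[(N(u)N(u)^\top)^q\bigr]$ as a sum over closed paths with $2L$ steps, read cyclically from a feature position. Each consists of $2q$ nonbacktracking segments. Each of the $2q$ junctions between segments carries the weight $u_0^2$ or $u_k^2$, and we give it \emph{mass} two. Every other position carries a single $u_r$, and we give it mass one. The total mass is $2L+2q$, and the path can backtrack only at a position of mass two.

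Fix a partition $\pi$ of the sample positions that occurs in a term of nonzero mean. A singleton block $\{r\}$ forces $S_r=S_{r+1}$ by \eqref{eq:bal}. A singleton class $\{r\}$ of type $1$ is a loop of the multigraph, so $i_{r-1}=i_r$. In both cases the path backtracks at the position in question. Thus every block, and every class of type $1$, has total mass at least two.

We may now enlarge the sum by dropping the nonbacktracking conditions and allowing different blocks to use the same sample. Bound the sum over each block by \eqref{eq:mass} with $t=1$. Bound the sum over balanced tuples by Proposition~\ref{prop:sum}, followed by \eqref{eq:mass} with $t=t_V$. By \eqref{eq:dim}, the contribution of $\pi$ is at most
$$(pL+1)^{72pg}\,\varepsilon^{\,2L+2q-2|\pi|-2\sum_V1/t_V}=(pL+1)^{72pg}\,\varepsilon^{\,2q-2+2g}.$$
The defect is a multiple of $1/6$ in $[0,L]$. Lemma~\ref{lem:count} therefore yields
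\begin{equation}\label{eq:trace}
\E\|N(u)\|_{\op}^{2q}\le4^L\varepsilon^{2q-2}\sum_{j=0}^{6L}\eta^{j/6},\qquad \eta=(pL+1)^{72p}(2L+1)^{96}\varepsilon^2 .
\end{equation}

Take $q=\lceil s+\log(1/\varepsilon)\rceil$. There is $\varepsilon_0=\varepsilon_0(k,p,s)>0$ such that $\eta\le2^{-6}$ whenever $\varepsilon\le\varepsilon_0$. In that case the sum in \eqref{eq:trace} is at most two. If $\varepsilon>\varepsilon_0$, then $L$ is bounded in terms of $(k,p,s)$, and so is the sum. Taking $2q$-th roots and using $\varepsilon^{-1/q}\le e$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The first two steps prove part (a), and the last three prove part (b).

\paragraph{The mean is diagonal.} Put $\lambda_j=(w^{(j)})^2$. Expand $M_{S,S'}$ over paths $S_1,i_1,\ldots,i_m,S_{m+1}$ with $S_1=S$ and $S_{m+1}=S'$. A term has nonzero mean only if it satisfies the equations \eqref{eq:bal}, and adding these equations gives $S=S'$. Hence $\E M=0$ if the end families are disjoint. Otherwise, $\|\E M\|_{\op}$ is the maximum of $\E M_{S,S}$ over $S\in\cS_1\cap\cS_{m+1}$. For each such $S$,
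\begin{equation}\label{eq:entry}
\E M_{S,S}\le\omega\sum_{\pi\in\Pi_m}n^{|\pi|-1}W_\pi,\qquad W_\pi=\sum_{\substack{(S_j)\text{ balanced}\\ S_1=S}}\ \prod_{j=2}^m\lambda_j(S_j).
\end{equation}

\paragraph{Greedy choice of free features.} Fix $\pi$ with $W_\pi>0$. Order $[m]$ by placing $1$ first and the other indices in increasing order of $\tau_j$. Let $I$ be the set of indices $j\ge2$ for which the functional $z\mapsto z_j$ on $Z$ is not in the span of the earlier ones. By \eqref{eq:dim}, the first functional is nonzero and $|I|=m-|\pi|$.

A balanced tuple is determined by $S_1$ and $(S_j)_{j\in I}$. Each of the other $|\pi|-1$ weights is at most $1/n$. Hence
\begin{equation}\label{eq:greedy}
n^{|\pi|-1}W_\pi\le\prod_{j\in I}\tau_j .
\end{equation}

Since $W_\pi>0$, some tuple with $S_1=S$ and $S_j\in\cS_j$ is constant on classes. This shows that $\ell(t)\le\ch(\{1\}\cup J_t)$ for every $t$. The set $\{1\}\cup J_t$ is an initial segment of our order, so Lemma~\ref{lem:rank} gives
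$$|I\cap J_t|=\dim Z|_{\{1\}\cup J_t}-1\ge\ell(t)/2 .$$
If $\theta_{2k-1}<1$, the choice $t=\theta_{2k-1}$ shows that at least $k$ indices $j\in I$ satisfy $\tau_j\le\theta_{2k-1}$. Since $\tau_j\le1$ for all $j\in I$, the right side of \eqref{eq:greedy} is at most $\theta_1\theta_3\theta_5\cdots$. Summing over $\pi$ in \eqref{eq:entry} proves \eqref{eq:mean}.

\paragraph{Removing backtracking steps.} From now on, let $u$ be any list of length $k\ge1$ and degree at most $p$. We may assume that no $u_r$ is the zero vector, since otherwise $P(u)=0$ and $\Psi(u)=0$. Let $N_r(u)$ be the sum \eqref{eq:P} restricted to paths that do not backtrack at any position up to $r$. Thus $N_0(u)=P(u)$ and $N_{k-1}(u)=N(u)$.

For $0<r<k$, the difference $N_{r-1}(u)-N_r(u)$ is the sum over paths that first backtrack at $r$. The two signs involving $\gamma_r$ cancel. For $r=1$, the sum over $\gamma_r$ gives $\|u_r\|_1$. For $r\ge2$, it is subject only to $\gamma_r\ne\gamma_{r-2}$ and gives $\|u_r\|_1-u_r(\gamma_{r-2})$. Therefore
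$$N_{r-1}(u)=N_r(u)+N_{\max(r-2,0)}(u'),$$
where $u'$ is obtained from $u^{[r]}$ by multiplying the entry $u_{r-2}$, if it exists, by $1-u_r/\|u_r\|_1$.

We have $0\le u'\le u^{[r]}$ entrywise. Both $H$ and the collapse operation are monotone, so $\Psi(u')\le\Psi(u)$. Induction on the length, together with Proposition~\ref{prop:nb}, bounds every $\|N_r(u)\|_{L^s}$ by a constant times $\Psi(u)$. In particular,
\begin{equation}\label{eq:upper}
\|P(u)\|_{L^s}\le C_{k,p,s}\Psi(u).
\end{equation}

\paragraph{Choosing a descendant.} For the lower bound, we look for a descendant on which backtracking is unlikely. Let $v=(v_0,\ldots,v_{k'})$ maximize $(2k)^{-k'/2}H(v)$ among the descendants of $u$. Then
\begin{equation}\label{eq:choice}
H(v)\ge(2k)^{-k/2}\Psi(u)>0,\qquad H(v^{[r]})\le\frac{H(v)}{2k}\quad\text{for }0<r<k' .
\end{equation}
Let $i$ attain the maximum defining $H(v)$, and choose $\xi$ with $v_i(\xi)=\|v_i\|_\infty$. Put $\bar v_i=e_\xi$ and $\bar v_r=v_r/\|v_r\|_2$ for $r\ne i$. Draw a path with independent entries, where $\gamma_r$ has distribution $\bar v_r^{\,2}$. It backtracks at $r$ with probability $\|f\|_2^2$, where $f=\bar v_{r-1}\bar v_{r+1}$.

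We claim that $H(v^{[r]})\ge\|f\|_\infty H(v)$. If $|i-r|\ge2$, keep the supremum norm on $v_i$. The merged entry has $\ell_2$ norm at least $\|f\|_2\|v_{r-1}\|_2\|v_r\|_2\|v_{r+1}\|_2$, and the claim follows. If $|i-r|\le1$, put the supremum norm on the merged entry. The claim then follows from
$$\|v_r\|_1\|v_{r-1}v_{r+1}\|_\infty\ge\|f\|_\infty\|v_i\|_\infty\prod_{j\in\{r-1,r,r+1\}\setminus\{i\}}\|v_j\|_2 .$$
For $i=r$ this inequality is immediate, and for $i=r\pm1$ it follows by evaluating at $\xi$.

By Cauchy--Schwarz, $\|f\|_1\le1$. The claim and \eqref{eq:choice} thus give $\|f\|_2^2\le\|f\|_\infty\le1/(2k)$. By a union bound, the random path is nonbacktracking with probability at least $1/2$.

\paragraph{Completing the proof.} Define the random test vectors
$$a=N(v_0,\ldots,v_{i-1},e_\xi)\,e_\xi,\qquad b=N(v_{k'},\ldots,v_{i+1},e_\xi)\,e_\xi .$$
Proposition~\ref{prop:nb} gives
$$\|a\|_{L^4}\|b\|_{L^4}\le C_{k,p}\prod_{r\ne i}\|v_r\|_2 .$$
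The matrix $P(v)$ is a partial sum of \eqref{eq:P}, so positivity implies $\E[a^\top P(u)b]\ge\E[a^\top P(v)b]$. In the latter expression, keep only the terms in which the path of $P(v)$ is nonbacktracking, has $\gamma_i=\xi$, and has the paths of $a$ and $b$ as its two halves. Every sign in such a term is squared. By positivity and the preceding step,
$$\E[a^\top P(u)b]\ge\tfrac12\|v_i\|_\infty\prod_{r\ne i}\|v_r\|_2^2 .$$
H\"older's inequality and \eqref{eq:choice} now yield $\|P(u)\|_{L^2}\ge c_{k,p}\Psi(u)$. Finally, the interpolation inequality $\|Y\|_{L^2}^3\le\|Y\|_{L^1}\|Y\|_{L^4}^2$ and \eqref{eq:upper} give
\begin{equation}\label{eq:lower}
\E\|P(u)\|_{\op}\ge c'_{k,p}\Psi(u).
\end{equation}
Taking $u=u_M$ in \eqref{eq:upper} and \eqref{eq:lower} proves part (b). \qed

\section{Relaxing assumptions in Theorem~\ref{thm:main}}\label{sec:relax}

The estimates \eqref{eq:upper} and \eqref{eq:lower} were proved without assuming that the sample vectors equal $\one_n$. We may therefore insert deterministic nonnegative diagonal matrices anywhere in the product.

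\begin{theorem}[Weighted samples]\label{thm:general}
For every list $u$ of length $k\ge1$ and degree at most $p$, and every $s\ge1$,
$$c_{k,p}\Psi(u)\le\E\|P(u)\|_{\op}\le\|P(u)\|_{L^s}\le C_{k,p,s}\Psi(u).$$
\end{theorem}

This extension also covers bilinear forms, which is what part (ii) of the corollary requires.

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For (i), every sequence in the definition of $\ell(\tau_{(j)})$ contains at least $j+1$ distinct sets and returns to its first set. Thus $\ell(\tau_{(j)})\ge j+1$. It follows that $\theta_1\le\tau_{(1)}$ and $\theta_{2k+1}\le\tau_{(2k)}$ for $1\le k\le\nu/2$, and \eqref{eq:mean} applies.

For the other parts, consider a list $u=(f_1,\one_n,f_2,\ldots,\one_n,f_{m+1})$ with $f_j$ supported on $\cS_j$. For $2\le j\le m$, take $f_j=(w^{(j)})^2$ and $\rho_j=\tau_j$. The end vectors and the numbers $\rho_1,\rho_{m+1}\le1$ will be chosen so that
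$$\|f_j\|_\infty\le1/n,\qquad\|f_j\|_2^2\le\rho_j/n\qquad\text{for all }j\in[m+1].$$
For nonempty $G\subseteq[m+1]$, put $f_G=n^{|G|-1}\prod_{j\in G}f_j$ and $\rho_G=\min_{j\in G}\rho_j$. Then $f_G\le f_j$ for every $j\in G$.

A collapse at a sample entry merges $f_G$ and $f_{G'}$ into $f_{G\cup G'}$. A collapse at an interior feature entry $f_G$ deletes it and produces the scalar $\|f_G\|_1\le\rho_G$. Scalars can be pulled out by homogeneity. Thus a descendant $v$ divides $[m+1]$ into deleted groups and surviving groups $G_0,\ldots,G_k$, with $1\in G_0$ and $m+1\in G_k$. It has $k$ sample entries. Multiplying the norms of its entries gives
\begin{align}
nH(v)&\le\prod_{G\text{ deleted}}\rho_G\cdot\max_{0\le i\le k}\prod_{j\ne i}\sqrt{\rho_{G_j}},\label{eq:d1}\\
n\prod_r\|v_r\|_2&\le\sqrt n\prod_{G\text{ deleted}}\rho_G\cdot\prod_{j=0}^k\sqrt{\rho_{G_j}}.\label{eq:d2}
\end{align}
We need only consider descendants that contain no zero vector. For these, indices of disjoint families lie in different groups.

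For (iii), take $f_j=w^{(j)}/\sqrt n$ and $\rho_j=\tau_j$ at both ends, so that $M=nP(u)$. The bound \eqref{eq:d1} omits only one group, which contains at most one index of $J$. Hence $n\Psi(u)\le\sqrt{\tau_{(2)}\cdots\tau_{(\nu)}}$, and Theorem~\ref{thm:general} applies.

For (ii), homogeneity lets us assume $\|w^{(1)}\|_\infty=\|w^{(m+1)}\|_\infty=n^{-1/2}$. Splitting into positive and negative parts, we may also assume that $b_1,b_2$ are nonnegative with norm at most one. Take
$$f_1=b_1w^{(1)}/\sqrt n,\qquad f_{m+1}=b_2w^{(m+1)}/\sqrt n,\qquad\rho_1=\rho_{m+1}=1/n .$$
The groups $G_0$ and $G_k$ do not meet $J$. If $k\ge1$, they are distinct and we use \eqref{eq:d2}. If $k=0$, all indices of $J$ are deleted and $\|f_{G_0}\|_1\le n\|f_1f_{m+1}\|_1\le1/n$. Thus
\begin{equation}\label{eq:d3}
n\prod_r\|v_r\|_2\le\sqrt{\tau_J/n}\quad\text{if }k\ge1,\qquad n\|v_0\|_1\le\tau_J\quad\text{if }k=0 .
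\end{equation}

Add an independent uniform sample $x^{(0)}$, extend $\one_n$ by zero, and put $u^+=(e_0,u,e_0)$. Multiplying every $x^{(i)}$, $i\in[n]$, coordinatewise by $x^{(0)}$ preserves their joint law. It turns $b_1^\top Mb_2$ into $nP(u^+)_{0,0}$, and all other entries of $P(u^+)$ vanish. Since $e_0\one_n=0$, the relevant descendants of $u^+$ are the lists $(e_0,v,e_0)$ and, when $v$ has length zero, the list $(\|v_0\|_1e_0)$. Hence \eqref{eq:d3} gives $n\Psi(u^+)\le\tau_J+\sqrt{\tau_J/n}$. Theorem~\ref{thm:general}, with $n+1$ samples, finishes the proof.
\end{proof}

To see that (ii) and (iii) are sharp, assume their hypotheses and let all weights equal $n^{-1/2}$. If $J=[m+1]$, then $H(u_M)=\sqrt{\tau_{(2)}\cdots\tau_{(m+1)}}$, so \eqref{eq:norm} gives a lower bound matching (iii). If $J=\{2,\ldots,m\}$ and $\cS_1=\cS_{m+1}=\{S\}$, then $M$ is a scalar and $H(u_M)=\sqrt{\tau_J/n}$. Collapsing all interior features and then the remaining sample gives a descendant with $H=\tau_J$. Thus \eqref{eq:norm} gives a lower bound matching (ii).

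\appendix
\section{Sharpness of the bounds on the mean}\label{app:sharp}

Throughout this appendix, all weights equal $n^{-1/2}$ and $\cS_1=\cS_{m+1}=\{\emptyset\}$. Thus $M$ is a scalar and $\omega=1$.

\paragraph{The rate in \eqref{eq:disjoint}.} Let $n_1\le\cdots\le n_\nu\le n$ be powers of two, and let $m=\nu+1\le n$. For $d$ large enough, we construct pairwise disjoint families $\cS_2,\ldots,\cS_m$ of nonempty sets, having these sizes in some order, such that
\begin{equation}\label{eq:example}
\E M\ge e^{-m}\,\tau_{(1)}\prod_{1\le j\le\nu/2}\tau_{(2j)} .
\end{equation}
Let $\cH_j$ be the family of all subsets of $[\log_2n_j]$. These families are nested and closed under symmetric difference.

Suppose first that $\nu=2k-1$. Take new coordinates $\xi_1,\ldots,\xi_k$ and set
$$\cS_{k+1}=\{\xi_1\}+\cH_1,\qquad \cS_j=\{\xi_j\}+\cH_{2j-2},\qquad\cS_{k+j}=\{\xi_1,\xi_j\}+\cH_{2j-1}\quad(2\le j\le k).$$
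For $\pi=\{\{j,k+j\}:j\in[k]\}$, a tuple is balanced whenever $S_j+S_{k+j}$ does not depend on $j$. We may therefore choose $S_2,\ldots,S_{k+1}$ freely in their families and put $S_{k+j}=S_j+S_{k+1}\in\cS_{k+j}$ for $2\le j\le k$. Each path has weight $n^{-2k}$, so positivity gives
$$\E M\ge n(n-1)\cdots(n-k+1)\cdot n^{-2k}\cdot n_1\prod_{j=1}^{k-1}n_{2j}.$$
Since $n(n-1)\cdots(n-k+1)\ge e^{-k}n^k$, this proves \eqref{eq:example}.

If $\nu$ is even, take the example for $n_1,\ldots,n_{\nu-1}$ and append a last interior factor with a new disjoint family of size $n_\nu$. The terms with $i_{m-1}=i_m$ contribute $\tau_{(\nu)}$ times the previous mean, and \eqref{eq:example} follows again.

\paragraph{The degree bound in \eqref{eq:norm}.} Let $n$ be a power of four, and take $\nu=3$ and $n_1=n_2=n_3=\sqrt n$ above. Then $\E M\ge e^{-4}/n$. The estimates \eqref{eq:d3} do not use the degree bound, and with $b_1=b_2=1$ they give $\Psi(u_M)\le n^{-5/4}$. Hence the constant $C$ in \eqref{eq:norm} cannot be independent of $p$.

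\paragraph{The constant in \eqref{eq:mean}.} Let $m\ge2$ and $n=2^d$. Take $\cS_2=\{\{1\}\}$ and $\cS_j=2^{[d]}$ for $3\le j\le m$. The right side of \eqref{eq:mean} is then $B_m/n$.

Consider any of the $B_m-B_{m-1}$ partitions in which $1$ shares a block with some $r\ge2$. Both $\one_{\{2,\ldots,r\}}$ and $\one_{[m]}$ lie in $Z$, so the functionals $z_1$ and $z_2$ are independent. There are thus $n^{\dim Z-2}=n^{m-|\pi|-1}$ balanced tuples with the prescribed $S_1$ and $S_2$. Each path has weight $n^{-m}$, so the partition contributes $(1-o(1))/n$ as $d\to\infty$. Therefore $B_m$ cannot be replaced by a constant smaller than $B_m-B_{m-1}$, which is at least $B_m/2$.

\end{document}
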